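# Every Inertial ODE Model Has a Rate-Matching Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates of momentum dynamics are usually carried over to algorithms one model at a time, by imitating a Lyapunov proof in discrete time. We show that this step can be done once for all models, without access to any proof. For the ODE $\ddot X+b(t)\dot X+\nabla f(X)=0$ with general nonnegative friction, we construct an adaptive first-order method that inherits every dimension-free and smoothness-free bound on the function value, the distance to a minimizer, or the speed. The bounds hold with their original constants, for every smoothness constant $L$, and at all times simultaneously. To leading order, reaching time $t$ costs $t\sqrt{L/2}$ oracle calls, which is optimal. The underlying fact is that the computed path is, to any accuracy, the projection of an exact solution of the same ODE for a convex extension of $f$. As an application, we obtain a rate-matching discretization of the unified AGM-G ODE of Kim and Yang.

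## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is $\mu$-strongly convex ($\mu=0$ is allowed), has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. We write $\mathcal F_{\mu,L}$ for the class of such functions in all finite dimensions, and $\mathcal F_\mu=\bigcup_L\mathcal F_{\mu,L}$. For an initial point $x_0$, let $R=\|x_0-x^*\|$ and $\Delta=f(x_0)-f^*$. An oracle call returns $f$ and $\nabla f$ at one point.

**Inertial ODE models.** Since Su et al. (2016), accelerated gradient methods (AGMs) have been studied through
$$\ddot X+b(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{1}$$
For $b=3/t$, one has $f(X(t))-f^*\le 2R^2/t^2$. Kim & Yang (2023) found a friction that treats all $\mu\ge0$ together, and an algorithm with the same bound at $t\approx k/\sqrt L$. They also found a friction that makes the gradient small, and left its discretization open.

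Each such discretization has required its own design and proof. This raises a general question:

*Does every rate of (1) belong to an algorithm that follows (1), however the rate was proved?*

**Numerical perspective.** Standard error analysis does not answer this question. At the useful timestep $1/\sqrt L$, one step can make an error of relative size one. Moreover, a rate is a statement about arbitrarily long times at fixed $L$. We therefore compare the computed path with a solution of (1) for a different objective.

### 1.1. Contributions

- We introduce *relaxed trajectories*, which are driven by affine minorants and carry a scalar energy reserve. Each is, to any accuracy, the projection of a solution of (1) for a convex extension of $f$ (Theorem 3.2).
- We give an integrator that computes a relaxed trajectory. Its cost per unit time has the optimal leading constant $\sqrt{L/2}$, up to a factor arbitrarily close to one (Theorem 4.1).
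- We deduce a rate-matching theorem that is non-asymptotic and uniform in time, and that uses the ODE bound as a black box (Theorem 5.1). The friction may be singular at both ends of the time interval, which covers the unified AGM-G ODE (Corollary 5.2).

### 1.2. Related Work

Wibisono et al. (2016), Wilson et al. (2021), Kim & Yang (2023), He & Fang (2026) and Wang et al. (2026) discretized particular flows with matching rates. Ushiyama et al. (2023) organized such arguments through weak discrete gradients. These results reproduce a known proof in discrete time. Zhang et al. (2018) applied Runge–Kutta methods under additional smoothness assumptions.

The closest work is that of Pasechnyuk-Vilensky & Takáč (2026). For constant friction, they compute the worst-case exponents of (1) and of a family of stationary momentum methods. They show that the two agree as $L/\mu\to\infty$ when the method is stable and extrapolates by more than half a step. Our result allows time-dependent friction and transfers entire bounds at fixed $L$, at the price of an adaptive method.

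Several ideas below come from earlier work. Convex functions have been built around prescribed oscillating trajectories by Kharitenko & Scherer (2022), Pokutta & Stellato (2026), and Pasechnyuk-Vilensky & Takáč (2026). Storing a defect in a small, fast spiral goes back to Nash (1954), and representing dissipation by hidden oscillators to Ford et al. (1965). Our viewpoint is that of backward error analysis (Hairer et al., 2006). The use of cocoercivity to gain a factor $\sqrt2$ follows Kim & Fessler (2016).

## 2. Preliminaries

### 2.1. ODE Models

Fix $T\in(0,\infty]$, $r\ge1$ and $\Lambda\ge\sqrt\mu$. Throughout, $b$ is smooth on $(0,T)$ and
$$0\le b(t)\le r\lambda(t),\qquad \lambda(t):=\Lambda+\frac1t+\frac1{T-t}. \tag{2}$$
When $T=\infty$, the terms $1/T$, $1/(T-t)$ and $\log\frac T{T-t}$ are zero. We assume neither monotonicity of $b$ nor any bound on its derivatives.

With the differential kernel $H(t,\tau)=\exp(-\int_\tau^tb)\le1$, equation (1) becomes
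$$\dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau.$$
It therefore has a unique solution for each $f\in\mathcal F_\mu$. We also fix a parameter $\eta\in(0,\frac12]$.

### 2.2. Minorants

Let $\psi=f-\frac\mu2\|\cdot\|^2$, which is convex and $L$-smooth. A *minorant* is an affine function $\ell\le\psi$, and $\psi-\ell$ is its *gap*. The tangent minorant at $y$ is denoted by $\ell^y$. Since a gap is nonnegative and $L$-smooth,
$$\|\nabla\psi(x)-\nabla\ell\|^2\le2L(\psi-\ell)(x),\qquad \sqrt{\psi-\ell}\ \text{ is }\sqrt{L/2}\text{-Lipschitz}. \tag{3}$$

### 2.3. Extensions

Put $K=L/\eta$. An *extension* of $f$ is a function $\Phi$ on some $\mathbb R^n\times\mathbb R^{n'}$, with Lipschitz gradient, such that
$$\Phi(x,w)-\tfrac\mu2\|x\|^2-\tfrac K2\|w\|^2\ \text{ is convex},\qquad \Phi(x,0)=f(x),\qquad \nabla_w\Phi(x,0)=0.$$

**Lemma 2.1.** *An extension belongs to $\mathcal F_\mu$, is minimized at $(x^*,0)$, and satisfies*
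$$f(x)+\tfrac K2\|w\|^2\le\Phi(x,w),\qquad \|\nabla f(x)\|^2\le(1+\eta)\|\nabla\Phi(x,w)\|^2.$$

*Proof.* Only the last inequality is not immediate. Write $\nabla\Phi(x,w)=(g,g')$. For every $y$,
$$f(y)\ge\Phi(x,w)+\langle g,y-x\rangle-\langle g',w\rangle+\tfrac K2\|w\|^2\ge f(x)+\langle g,y-x\rangle-\frac{\|g'\|^2}{4K}.$$
Taking $y=x-(\nabla f(x)-g)/L$ gives $\|\nabla f(x)-g\|^2\le\frac\eta2\|g'\|^2$. Now apply the Cauchy–Schwarz inequality. □

We construct extensions with the following result.

**Theorem 2.2** (Azagra & Mudarra, 2017). *Let $(z_i,F_i,\Gamma_i)$ be any family of points, values and vectors in a Hilbert space. Suppose that, for some $M>0$ and all $i,j$,*
$$F_i-F_j-\langle\Gamma_j,z_i-z_j\rangle\ge\frac1{2M}\|\Gamma_i-\Gamma_j\|^2.$$
*Then some convex function $\Psi$ with Lipschitz gradient satisfies $\Psi(z_i)=F_i$ and $\nabla\Psi(z_i)=\Gamma_i$ for all $i$.*

## 3. Proposed Dynamics: Relaxed Trajectories

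If $\nabla f(x_0)=0$, the constant path solves (1). We exclude this case and set
$$x^+=x_0-\frac{\nabla f(x_0)}L,\qquad E_0=\frac{\|\nabla f(x_0)\|^2}L,\qquad t_{\rm s}=\frac{c_2}{\sqrt L+\Lambda+1/T}.$$
The positive constants $c_1,c_2$ are specified in Theorem 3.2.

**Definition 3.1.** A *relaxed trajectory* on $[0,S]$, where $t_{\rm s}<S<T$, consists of a $C^1$ path $X$, minorants $\ell_t$, and a *reserve* $e(t)$ with the following properties.

- **(R1)** The minorant is piecewise constant in $t$, has finitely many switches, and equals $\ell^{x^+}$ before $t_{\rm s}$. Moreover,
$$\ddot X+b\dot X+\mu X+\nabla\ell_t=0,\qquad X(0)=x^+,\quad\dot X(0)=0.$$
- **(R2)** The reserve starts at $e(t_{\rm s}-)=c_1E_0$ and satisfies $\dot e=-be$ between switches. A switch from $\ell$ to $\ell'$ at time $t$ adds $(\ell-\ell')(X(t))$ to it.
- **(R3)** For $t\ge t_{\rm s}$, including both one-sided limits, $(\psi-\ell_t)(X(t))<e(t)/2$.

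The reserve records the energy that the discretization has dissipated. Condition (R3) permits an inaccurate force as long as its gap is below half of that energy.

**Theorem 3.2.** *There is $c_1=c_1(r)>0$ such that the following holds whenever $c_2$ is small enough in terms of $r$ and $\eta$. For every relaxed trajectory on $[0,S]$ and every $\delta>0$, there are an extension $\Phi$ of $f$ and a point $z_0$ with*
$$\Phi(z_0)\le f(x_0),\qquad\|z_0-(x^*,0)\|\le\|x_0-x^*\|,$$
*such that the solution $Z$ of (1) for $\Phi$, started at $z_0$, satisfies*
$$\|\pi Z(t)-X(t)\|+\|\pi\dot Z(t)-\dot X(t)\|\le\delta\qquad(0\le t\le S).$$
*Here $\pi(x,w)=x$.*

Appendix A contains the proof. The reserve becomes the energy of a fast oscillation in the extra coordinates, and the initial gradient step pays for starting it.

## 4. Proposed Algorithm: Reserve Integrator

### 4.1. A Step That Does Not Spend the Reserve

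Suppose that at time $t_{k-1}$ the current minorant is tangent at $y_{k-1}$ to a convex $L$-smooth function $\varphi\le\psi$. Put $o_{k-1}=y_{k-1}-X(t_{k-1})$.

Let $\hat X_k$ be the position that would be reached at time $t_k$ without a switch. Let $\varrho_k/L$ be the displacement at $t_k$ produced by a unit constant force acting from $t_{k-1}$ in the linear equation of (R1). A *step for $\varphi$* queries
$$y_k=\hat X_k+\varrho_ko_{k-1} \tag{4}$$
and uses the tangent of $\varphi$ at $y_k$ on $(t_{k-1},t_k]$.

Let $\sigma_k$ be the resulting change of slope, and let $q_k=o_{k-1}+\sigma_k/L$. Then $X(t_k)=\hat X_k-\varrho_k\sigma_k/L$, so $o_k=\varrho_kq_k$. By (3) applied to $\varphi$, the switch adds at least
$$\frac{\|\sigma_k\|^2}{2L}+\langle\sigma_k,o_{k-1}\rangle=\frac L2(1-\varrho_k^2)\|q_k\|^2+\frac L2\|o_k\|^2-\frac L2\|o_{k-1}\|^2 \tag{5}$$
to the reserve. The last two terms telescope. Our steps have length at most
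$$h=\sqrt{2(1-\eta)/L},$$
so that $0<\varrho_k\le1-\eta$ and the first term is nonnegative.

### 4.2. The Full Method

These steps alone can violate (R3) when the path suddenly meets high curvature. Algorithm 1 therefore looks ahead. When it detects a large gap, it mixes a minorant found ahead into the force. This brakes the path and enlarges the reserve.

Put
$$s_j=\tfrac12\left(\tfrac54\right)^{j-1},\qquad \bar a(t)=\big(\eta\sqrt L+\lambda(t)/c_0\big)^{-1}.$$

**Algorithm 1** Reserve integrator

**Input:** $x_0,b,\mu,L,\eta$ and positive constants $c_0,c_2,\beta_0,\zeta,\kappa,\theta$.

**Initialize:** Follow (R1) up to $t=t_{\rm s}$. Set $e=c_1E_0$, switch to $\ell^{X(t)}$, and set $a=\bar a(t)$.

**Repeat** the following *round*, updating $e$ by (R2).

1. *Forecast.* Set $\varepsilon=\theta e$. Let $Y(s)$ be the position at time $t+as$ if no switch were made, and let
$$\mathcal T[s,s']=\operatorname{conv}\{Y(s),\ Y(s)+(s'-s)Y'(s),\ Y(s')\}.$$
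2. *Test.* For $j=1,\dots,13$, let $m_j=\ell^{Y(s_j)}$ and evaluate $\psi-m_j$ at the vertices of $\mathcal T_j=\mathcal T[s_j,\frac32s_j]$. If the value at a vertex $z$ exceeds $\varepsilon$, declare *failure* and keep this $j$. If no failure occurs, keep $j=13$.
3. *Choose a brake.* Without failure, set $\beta=0$. With failure, set $\beta=\beta_0\varepsilon/A$, where:
   - if $(\psi-m_j)(Y(0))>\varepsilon$, then $\hat\ell=m_j$, $\hat s=0$ and $A=(\psi-m_j)(Y(0))$;
   - otherwise $\hat\ell=\ell^z$, $\hat s=\frac34s_j$ and $A=(m_j-\hat\ell)(Y(\hat s))-(m_j-\hat\ell)(Y(s_j))$.
4. *Advance.* Let $t'=t+as_j$. Cut $[t,t']$ at $t+\frac34as_j$, and divide each part into the fewest equal intervals of length at most $h$. Starting from $o_0=0$, take steps (4) for $\psi$. With failure, switch from the current $\ell$ to $(1-\beta)\ell+\beta\hat\ell$ at time $t+a\hat s$, and take the remaining steps for $(1-\beta)\psi+\beta\hat\ell$. At $t'$, switch to $\ell^{X(t')}$.
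5. *Rescale.* Let $D=\frac L2\sum_k(1-\varrho_k^2)\|q_k\|^2$. The round is *calm* if there was no failure and $D\le\zeta\varepsilon$, and *productive* otherwise. Replace $a$ by $\min\{3a,\bar a(t')\}$ if it is calm, and by $\min\{\kappa a,\bar a(t')\}$ if it is productive. Set $t=t'$.

**Theorem 4.1.** *The constants can be chosen, depending only on $r$ and $\eta$, so that for every $f\in\mathcal F_{\mu,L}$ Algorithm 1 produces a relaxed trajectory on every $[0,S]$ with $t_{\rm s}<S<T$. It determines the path up to time $t$ with at most*
$$N(t)=(1+15\eta)\sqrt{\frac L2}\;t+C\Big(1+\Lambda t+\log\frac T{T-t}\Big) \tag{6}$$
*oracle calls, where $C=C(r,\eta)$.*

Appendix B contains the proof.

**The integrator converges to the ODE.** For a fixed objective, the computed path converges to the solution of (1) as the input $L$ tends to infinity (Appendix B.6). It is thus a discretization in the usual sense. None of the guarantees below relies on this limit.

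## 5. Rate Matching

### 5.1. Main Result

**Theorem 5.1.** *Let $b$ satisfy (2), and let $\rho(t,R,\Delta)$ be nondecreasing in $R$ and $\Delta$. Suppose that the solutions of (1) satisfy*
$$f(X(t))-f^*\le\rho(t,R,\Delta)\qquad(0<t<T)$$
*for all $f\in\mathcal F_\mu$, all initial points and all minimizers. Then, for every $L$ and every $f\in\mathcal F_{\mu,L}$, the path of Algorithm 1 satisfies the same inequality for all $t\in(0,T)$, at the cost (6).*

*The same holds for bounds on $\|X(t)-x^*\|^2$ and $\|\dot X(t)\|^2$. Bounds on $\|\nabla f(X(t))\|^2$ are inherited with the factor $1+\eta$.*

*Proof.* Apply Theorem 3.2 to the computed path, with $S>t$. Since $\Phi\in\mathcal F_\mu$, Lemma 2.1 and the monotonicity of $\rho$ give
$$f(\pi Z(t))-f^*\le\Phi(Z(t))-\min\Phi\le\rho(t,R,\Delta).$$
Let $\delta\to0$. For the other quantities, use $\|\pi\|\le1$ and the last inequality of Lemma 2.1. □

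One extension serves all of $[0,S]$, so the same proof transfers bounds on nonnegative combinations and time integrals of these quantities. It also transfers bounds that assume quadratic growth. Indeed, Lemma 2.1 shows that $\Phi$ retains any quadratic growth constant of $f$ that is at most $L$. The algorithm need not know that constant.

### 5.2. Special Cases and Optimality

**The leading constant is optimal.** Take $b=3/t$, $\mu=\Lambda=0$ and $T=\infty$. With $N>C$ calls, Theorem 5.1 gives an error of at most
$$\frac{(1+15\eta)^2LR^2}{(N-C)^2}.$$
In sufficiently high dimension, every deterministic method with $N$ calls has worst-case error at least $(1-o(1))LR^2/N^2$ (Drori, 2017). Hence $1/\sqrt2$ in (6) cannot be replaced by a smaller constant.

**Linear rates.** The unified AGM ODE of Kim & Yang (2023) has $b\le2\sqrt\mu+3/t$. Its bound $\frac2{t^2}\operatorname{cschc}^2(\frac{\sqrt\mu}2t)R^2$, where $\operatorname{cschc}x=x/\sinh x$, is therefore inherited with $\Lambda=\sqrt\mu$.

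A constant friction $b<3\sqrt{\mu/2}$ gives the rate $O(e^{-2bt/3})$ (Aujol et al., 2022). For $b$ near this threshold, $\eta$ small and $L/\mu$ large, the inherited exponent per call approaches $2\sqrt{\mu/L}$. This is the best possible value (Drori & Taylor, 2022).

### 5.3. Minimizing the Gradient Norm

The unified AGM-G ODE has friction
$$b(t)=\tfrac{\sqrt\mu}2\tanh\big(\tfrac{\sqrt\mu}2(T-t)\big)+\tfrac{3\sqrt\mu}2\coth\big(\tfrac{\sqrt\mu}2(T-t)\big),$$
read as $3/(T-t)$ when $\mu=0$. It satisfies (2) with $r=3$ and $\Lambda=\sqrt\mu$. Kim & Yang (2023, Appendix F.4) prove that
$$\|\nabla f(X(T))\|^2\le\frac8{T^2}\operatorname{cschc}^2\big(\tfrac{\sqrt\mu}2T\big)\Big(f(x_0)-f(X(T))+\tfrac\mu2\|x_0-X(T)\|^2\Big).$$
Put $\Delta'=f(X(T))-f^*\le\Delta$. The last factor is at most $\Delta-\Delta'+(\sqrt\Delta+\sqrt{\Delta'})^2\le4\Delta$. Thus the ODE satisfies $\|\nabla f(X(T))\|^2\le G\Delta$, where $G=\frac{32}{T^2}\operatorname{cschc}^2(\frac{\sqrt\mu}2T)$.

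**Corollary 5.2.** *Run Algorithm 1 with this friction up to $S=T-\min\{T/2,\eta\sqrt G/L\}$. Then*
$$\|\nabla f(X(S))\|^2\le(1+2\eta)^2G\Delta,$$
*and the number of calls is at most $(1+16\eta)\sqrt{L/2}\,T+C(\eta)(1+\sqrt\mu\,T)$.*

*Proof.* Take $Z$ from Theorem 3.2. Its energy is nonincreasing, so $\|\dot Z\|^2\le2\Delta$ up to time $T$. By Lemma 2.1,
$$\|\nabla f(X(S))\|\le\sqrt{(1+\eta)G\Delta}+L(T-S)\sqrt{2\Delta}+L\delta.$$
Let $\delta\to0$. The count follows from (6), because
$$\log\frac T{T-S}\le C+2\log(1+\sqrt L\,T)+\frac{\sqrt\mu\,T}2.\qquad\square$$

Methods for reducing the gradient norm can also be obtained by H-duality (Shu & Wang, 2026). Corollary 5.2 uses only the statement of the ODE bound.

## 6. Concluding Remarks

For inertial ODE models, a convergence bound that is independent of dimension and smoothness is already a complexity bound for an algorithm following the model.

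The result has limits. The integrator is adaptive and uses function values, and we count only oracle calls. The constant $C(r,\eta)$ is large, so the first term of (6) dominates only for long runs with $\Lambda\ll\sqrt L$. Bounds that depend on the dimension or on the Lipschitz constant do not transfer, because the extension increases both. Finally, our tests use the fact that the forecast path is planar. Mirror flows and differential kernels with general memory remain open.

## A. Proof of Theorem 3.2

We construct a path $Z=(X,u,W)$ and compute the force it requires. We then check that this force is the gradient of an extension of $f$.

### A.1. Starting the Reserve

Put $\nu=1/t_{\rm s}$, $\Omega^2=K+\nu^2$ and $u_0=\sqrt{E_0}/\Omega$. For $c_2^2\le\eta/4$, we have $\Omega^2\le\frac54\nu^2$, and $b\le3r/t$ on $(0,t_{\rm s}]$. Write $s=\nu t$, and let $u$ solve
$$\ddot u+(b+\gamma)\dot u+\Omega^2u=0,\qquad u(0)=u_0,\quad\dot u(0)=0,$$
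where
$$\gamma(t)=\varepsilon_0\nu\,(s-s_*)_+^7(1-s)_+^7,\qquad 0<\varepsilon_0\le1,\quad 0<s_*\le\tfrac14.$$
Define $e_u(t)=\int_0^tH(t,\tau)\gamma(\tau)\dot u(\tau)^2\,d\tau$.

**Lemma A.1.** *There are $\varepsilon_0,s_*,c_1$, depending only on $r$, such that $\gamma^2\dot u^2/\nu^2\le e_u/4$ everywhere and, for $t\le t_{\rm s}\le\tau$,*
$$\min\Big\{e_u(t_{\rm s}),\ \ \tfrac{\nu^2}4u(t)^2,\ \ \tfrac{\nu^2}4(u(t)-u(\tau))^2+\tfrac12e_u(t)\Big\}\ge c_1E_0. \tag{7}$$

*Proof.* Here $c>0$ depends only on $r$. For $s\le1$, the integral equation for $\dot u$ gives
$$1-\tfrac58s^2\le u/u_0\le1,\qquad cs\sqrt{E_0}\le-\dot u\le2s\sqrt{E_0}. \tag{8}$$
For $s_*\le s\le1$, restrict the integral defining $e_u$ to $\nu\tau\in[\frac{s+s_*}2,\frac{3s+s_*}4]$. There $H\ge2^{-3r}$ and $1-\nu\tau\ge\frac3{16}$, so
$$e_u\ge c\varepsilon_0(s-s_*)^8s^2E_0. \tag{9}$$
On the other hand, $\gamma^2\dot u^2/\nu^2\le4\varepsilon_0^2(s-s_*)^{14}s^2E_0$. A small $\varepsilon_0$, chosen independently of $s_*$, gives the first claim.

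The energy $(\dot u^2+\Omega^2u^2)/2$ starts at $E_0/2$ and is nonincreasing. By time $t_{\rm s}$ it has lost at least $e_u(t_{\rm s})\ge c_3E_0$, with $c_3>0$ independent of $s_*$. Hence $|u(\tau)|\le(1-c_3)u_0$ for $\tau\ge t_{\rm s}$.

Choose $s_*$ with $5s_*^2\le c_3$. If $s\le2s_*$, then (8) gives $u(t)-u(\tau)\ge c_3u_0/2$. If $2s_*\le s\le1$, then (9) bounds $e_u(t)$ from below. Since $\nu^2u_0^2\ge\frac45E_0$, inequality (7) follows. □

On $[0,t_{\rm s}]$ we have $\|X(t)-x^+\|\le t^2\|\nabla f(x_0)\|/2$. For small $c_2$, this gives
$$(\psi-\ell^{x^+})(X(t))\le c_2^4E_0<c_1E_0/2\qquad(t\le t_{\rm s}). \tag{10}$$

### A.2. Smoothing the Switches

Replace each switch by a smooth convex interpolation of its two minorants, over a short interval following the switch. Solve (R1) again, and redefine $e$ on $[0,S]$ by
$$\dot e+be=d:=\gamma\dot u^2-(\partial_t\ell_t)(X(t)),\qquad e(0)=0. \tag{11}$$
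As the intervals shrink, the new path converges to the old one in $C^1$.

Outside these intervals, the new reserve is at least the old one minus $o(1)$, because $e_u(t_{\rm s})\ge c_1E_0$. Inside each interval, the pair (gap, reserve) is within $o(1)$ of a convex combination of its values at the two ends. Thus (R3) persists for short enough intervals. It suffices to realize the smoothed path exactly.

Let $t_*=s_*t_{\rm s}$ and $v=\sqrt e$. Then $v$ vanishes on $[0,t_*]$ and is positive afterwards. Just after $t_*$, the function $e$ is $(t-t_*)^8$ times a smooth positive function. Therefore $v\in C^3$, and its $C^3$ norm on $[0,t_*+\xi]$ tends to zero with $\xi$.

### A.3. A Fast Oscillation

In the rest of Appendix A, constants may depend on all the data except the frequency $\omega\ge1$.

Choose $\phi\in C_c^\infty(\mathbb R)$ with $\|\phi'\|_{L^2}=1$. Let $\chi(s)=\phi(\cdot-s)\in L^2(\mathbb R)$ and $J(s)=\langle\chi'(s),\chi'(0)\rangle$. The function $J$ is even and compactly supported, and
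$$1-J(s)\ge c\min\{s^2,1\},\qquad\langle\chi''(s'),\chi(s)\rangle=-J(s-s'),\qquad\langle\chi',\chi\rangle=\langle\chi'',\chi'\rangle=0.$$
Define
$$W(t)=\omega^{-1}v(t)\chi(\omega t),\qquad\Gamma_W=-(\ddot W+b\dot W+KW),$$
$$B_W(t,\tau)=\int_\tau^t\langle\Gamma_W(s)-\Gamma_W(\tau),\dot W(s)\rangle\,ds.$$
Let $M_v$ be the $C^3$ norm of $v$ on $[0,\max\{t,\tau\}]$. Differentiation gives
$$\dot W=v\chi'+\omega^{-1}\dot v\chi,\qquad \Gamma_W=-\omega v\chi''-(2\dot v+bv)\chi'-\omega^{-1}(\ddot v+b\dot v+Kv)\chi.$$
Consequently,
$$\begin{aligned}\langle\Gamma_W,\dot W\rangle&=-(v\dot v+bv^2)+O(M_v^2/\omega^2),\\ \langle\Gamma_W(\tau),W(t)\rangle&=v(\tau)v(t)J(\omega(t-\tau))+O(M_vv(t)/\omega).\end{aligned} \tag{12}$$

**Lemma A.2.** *With $\xi=|t-\tau|$,*
$$B_W(t,\tau)\ge c\,v(\tau)^2\min\{\omega\xi,1\}^2-CM_v^2\xi^2.$$

*Proof.* By Young's inequality, it suffices to prove
$$B_W(t,\tau)=v(\tau)^2\big(1-J(\omega\xi)\big)+O\big(M_vv(\tau)\,\xi\min\{\omega\xi,1\}+M_v^2\xi^2\big).$$
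If $\omega\xi\ge1$, write $B_W=\int_\tau^t\langle\Gamma_W,\dot W\rangle+\langle\Gamma_W(\tau),W(\tau)-W(t)\rangle$. The estimate follows from (12), since $v=v(\tau)+O(M_v\xi)$ between $\tau$ and $t$.

If $\omega\xi\le1$, then for $s$ between $\tau$ and $t$,
$$\Gamma_W(s)-\Gamma_W(\tau)=-\omega v(\tau)\big(\chi''(\omega s)-\chi''(\omega\tau)\big)+O(M_v\omega\xi),$$
$$\dot W(s)=v(\tau)\chi'(\omega s)+O(M_v/\omega).$$
The product of the main terms integrates to $v(\tau)^2(1-J(\omega\xi))$. The other products give the stated error. □

### A.4. Checking the Interpolation Conditions

Let $\Gamma_u=\nu^2u+\gamma\dot u$, and define
$$Z=(X,u,W),\qquad\Gamma=(\nabla\ell_t,\Gamma_u,\Gamma_W),\qquad F(t)=\psi(x^+)+\tfrac{\nu^2}2u_0^2+\int_0^t\langle\Gamma,\dot Z\rangle.$$
We apply Theorem 2.2 to two families together: the *moving data* $(Z(t),F(t),\Gamma(t))$ for $t\in[0,S]$, and the *static data* $((y,0),\psi(y),(\nabla\psi(y),0))$ for $y\in\mathbb R^n$. Write $B(i,j)$ for the left side of the inequality in that theorem.

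By (11), $\int_0^t(d-v\dot v-bv^2)=e(t)/2$. Together with (12), this gives, uniformly as $\omega\to\infty$,
$$F(t)=\ell_t(X(t))+\tfrac{\nu^2}2u(t)^2+\tfrac12e(t)+o(1). \tag{13}$$

**Pairs involving static data.** Two static points satisfy the condition by (3). For mixed pairs, (12), (13) and Lemma A.1 give, uniformly in $y$,
$$B(t,y)=(\psi-\ell^y)(X(t))+\Big[\tfrac{\nu^2}2u(t)^2+\tfrac12e(t)-(\psi-\ell_t)(X(t))\Big]+o(1),$$
$$B(y,\tau)\ge(\psi-\ell_\tau)(y)+\Big[\tfrac{\nu^2}4u(\tau)^2+\tfrac14e(\tau)\Big]+o(1).$$
Both brackets have a positive lower bound, by (7), (10) and (R3). The first terms control the dependence on $\nabla\psi(y)$ through (3). Since $\Gamma$ is bounded for fixed $\omega$, the condition holds for large $\omega$ and some $M$.

**Two nearby times.** For moving data,
$$B(t,\tau)=\int_\tau^t\langle\Gamma(s)-\Gamma(\tau),\dot Z(s)\rangle\,ds.$$
This splits as $B_X+B_u+B_W$ over the three components.

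Take a small $\xi_1>0$. On $[0,t_*+\xi_1]$ we have $B_X=0$. We also have $\dot u\le-ct$ and $\dot\Gamma_u\le-ct$ there, by (8) and because $(\gamma\dot u)'$ vanishes on $[0,t_*]$. Hence $B_u\ge c(t^2-\tau^2)^2$.

If both times are at most $t_*$, then $B_W=0$. Otherwise, $B_W\ge-CM_v^2(t^2-\tau^2)^2/t_*^2$. Decreasing $\xi_1$ makes $M_v$ small. We conclude that
$$B(t,\tau)\ge c(t^2-\tau^2)^2 \tag{14}$$
for $t,\tau\le t_*+\xi_1$ and every $\omega$.

On $[t_*+\xi_1/2,S]$, the function $v$ is bounded below, and $B_X+B_u\ge-C|t-\tau|^2$. By Lemma A.2, there is $\xi_2\in(0,\xi_1/2]$ such that (14) holds there for $|t-\tau|\le\xi_2$ and large $\omega$. Thus (14) holds for all pairs with $|t-\tau|\le\xi_2$.

**Two separated times.** If $|t-\tau|\ge\xi_2$, then $J(\omega(t-\tau))=0$ for large $\omega$. Equations (12), (13) and Lemma A.1 give
$$B(t,\tau)\ge(\ell_t-\ell_\tau)(X(t))+\tfrac{\nu^2}4(u(t)-u(\tau))^2+\tfrac12e(t)+\tfrac14e(\tau)-o(1).$$
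The first term is at least $-(\psi-\ell_t)(X(t))$. The right side, without the $o(1)$, is positive in each of three cases:

- If $t\ge t_{\rm s}$, use (R3).
- If $t\le t_{\rm s}\le\tau$, use (7) and (10).
- If $t,\tau\le t_{\rm s}$, then $\ell_t=\ell_\tau$ and $u$ is strictly decreasing.

By compactness, (14) holds on all of $[0,S]^2$ for a large $\omega$, which we now fix. Since $\|\dot\Gamma(t)\|\le Ct$, we have $\|\Gamma(t)-\Gamma(\tau)\|\le C|t^2-\tau^2|$. The interpolation condition follows.

### A.5. Completing the Proof

To obtain finite dimension, replace $W$ by its orthogonal projection onto a sufficiently large finite-dimensional subspace. These projections converge to $W$ in $C^3$ and vanish on $[0,t_*]$. They change $B(t,\tau)$ by $o(1)(t^2-\tau^2)^2$, and the mixed expressions by $o(1)$. All the conditions therefore persist.

Let $\Psi$ be the interpolant from Theorem 2.2, and set
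$$\Phi(x,w)=\Psi(x,w)+\tfrac\mu2\|x\|^2+\tfrac K2\|w\|^2.$$
The static data make $\Phi$ an extension of $f$. The moving data say that $Z$ solves (1) for $\Phi$, starting at rest from $z_0=(x^+,u_0,0)$. Finally,
$$\Phi(z_0)=f(x^+)+\frac{E_0}2\le f(x_0),$$
$$\|z_0-(x^*,0)\|^2\le\|x^+-x^*\|^2+\frac{\|\nabla f(x_0)\|^2}{L^2}\le\|x_0-x^*\|^2,$$
by the descent lemma and cocoercivity, respectively. □

## B. Proof of Theorem 4.1

We choose the constants in the order $c_0,\beta_0,\zeta,\kappa,\theta,c_2$. In Sections B.1–B.5, the symbols $c$ and $C$ depend only on $r,\eta,c_0$, and $\beta_0$ is always small enough that $\beta\le1$.

### B.1. Geometry of the Forecast

The function $1/\lambda$ is $1$-Lipschitz, and $\bar a$ is $c_0$-Lipschitz. For small $c_0$, the interval $[t,t+11a]$ lies in $(0,T)$. On it, $ab\le2rc_0$, $a^2\mu\le c_0^2$ and $\int b\le\frac1{10}$.

By linearity,
$$Y(s)=X(t)+P_1(s)\,a\dot X(t)-P_2(s)\,a^2\nabla f(X(t)), \tag{15}$$
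where $P=(P_1,P_2)$ solves
$$P''+abP'+a^2\mu P=(0,1),\qquad P(0)=0,\quad P'(0)=(1,0).$$
As $c_0\to0$, the curve $P$ converges in $C^2[0,11]$ to the parabola $(s,s^2/2)$.

We pull sets and affine functions back to the $P$-plane through (15). Interior points refer to this plane, and $|d|$ denotes the norm of the coefficient vector of an affine function $d$ on it.

**Lemma B.1.** *For small $c_0$, the following hold.*

*(a) If $s'-s\ge\frac14$, then $\mathcal T[s,s']$ contains the arc $P([s,s'])$. For each $\xi>0$, it contains a disc of radius $c(\xi)$ about every point of $P([s+\xi,s'-\xi])$.*

*(b) Let $d$ be affine, and let $d_-$ be its smaller value at the two vertices of $\mathcal T_j$ other than $P(s_j)$. If $d(P(s_j))\ge0$ and $d_-\le\min\{0,d(P(0))\}$, then*
$$d(P(\tfrac34s_j))-d(P(s_j))\ge c|d|.$$

*Proof.* For (a), the arc has curvature bounded below. It lies between its initial tangent and its chord, and it approaches the nearly vertical third side transversally.

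For (b), first consider the parabola. Write $d=d_0+d_1p+d_2p^2$ along it, with $p=s/s_j-1$. Then
$$d_0\ge0,\qquad d_-=d_0+\tfrac12d_1+\tfrac14\min\{d_2,0\},$$
and the difference to be bounded is $-d_1/4+d_2/16$.

If $d_2\ge0$, then $d_1\le-2d_0$, which gives the claim. If $d_2<0$, the inequality $d_-\le d_0-d_1+d_2$ gives $d_1\le d_2/2<0$. Then $d_-\le0$ gives $d_0\le|d_1|$, and the difference is at least $|d_1|/8\ge c|d|$.

The hypotheses are closed and homogeneous in $d$. By compactness of $\{|d|=1\}$, the bound persists for nearby curves with a smaller constant. □

### B.2. The Invariant

We show that at the start of every round:

**(I)** *Some minorant $m_0$ satisfies $\psi-m_0\le2\varepsilon$ on $\mathcal T_0:=\mathcal T[0,1]$.*

Initially, $\mathcal T_0$ lies within $Ct_{\rm s}^2\|\nabla f(x_0)\|$ of $x^+$, so the gap of $\ell^{x^+}$ there is at most $Cc_2^4E_0$. By (10), condition (R3) holds at $t_{\rm s}$, and the first switch leaves $e\ge c_1E_0/2$. Thus (I) holds once $c_2$ is small in terms of $\theta$.

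Now consider a round that satisfies (I) and ends with index $j$. For $i<j$, convexity gives $\psi-m_i\le2\varepsilon$ on $\mathcal T_i$. The affine function $m_{i+1}-m_i$ is therefore at most $2\varepsilon$ on $\mathcal T_i$. It is also nonnegative at the interior point $P(s_{i+1})$. Lemma B.1(a) gives $|m_{i+1}-m_i|\le C\varepsilon$. Hence
$$0\le\psi-m_j\le C\varepsilon\quad\text{on }\ \mathcal S:=\operatorname{conv}(\mathcal T_0\cup\dots\cup\mathcal T_{j-1}). \tag{16}$$
Consecutive triangles overlap. Thus $\mathcal S$ contains $P([0,s_j])$, together with a disc of radius $c(\xi)$ about each point of $P([\xi,s_j])$.

In case of failure, we claim that
$$A\ge c\varepsilon,\qquad\psi-\hat\ell\le CA\ \text{ on }\mathcal S,\qquad(\psi-\hat\ell)(Y(\hat s))-(\psi-\hat\ell)(Y(s_j))\ge A. \tag{17}$$
For the first choice of brake, this follows from (16).

For the second choice, $d=m_j-\ell^z$ satisfies $d(z)<-\varepsilon$, $d(Y(s_j))\ge0$ and $d(Y(0))\ge-\varepsilon$. Lemma B.1(b) gives $A\ge c|d|\ge c\varepsilon$. The remaining claims follow from $\psi-\hat\ell=(\psi-m_j)+d$ and $(\psi-m_j)(Y(s_j))=0$.

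By a *thickening* of $\mathcal S$ we mean its neighborhood in $\mathbb R^n$ of radius $C\sqrt{\varepsilon/L}$. By (3), the upper bounds on gaps in (16) and (17) hold on every thickening, with larger constants.

### B.3. The Reserve Covers the Gap

Since $a\le1/(\eta\sqrt L)$, a round contains at most $C$ steps. Let $g=\nabla\psi(X(t))$ be the slope used in the forecast. During the round, a force perturbation of norm at most $F$ changes the position by at most $CF/L$ and the velocity by at most $CF/\sqrt L$.

By (3), (16) and (17),
$$\|\nabla\psi(Y(s))-g\|\le C\sqrt{L\varepsilon}\quad(s\le s_j),\qquad\beta\|\nabla\hat\ell-g\|\le C\beta\sqrt{LA}\le C\sqrt{L\varepsilon}.$$
Induction over the steps, using (4) and the Lipschitz continuity of $\nabla\psi$, now gives two facts:

- Every slope used in the round is within $C\sqrt{L\varepsilon}$ of $g$.
- Every position and every query $y_k$ is within $C\sqrt{\varepsilon/L}$ of the corresponding forecast point.

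Every step ends at a parameter $s\ge c$. Hence, for any $x$ on the computed arc, the point $y_k+c(y_k-x)$ lies in a thickening of $\mathcal S$. The affine function $\ell^{y_k}-m_j$ is nonnegative at $y_k$ and at most $C\varepsilon$ at that point. It is therefore at least $-C\varepsilon$ at $x$.

The brake contributes at most $C\beta A\le C\varepsilon$ to a gap. Thus all minorants used in the steps have gap at most $C\varepsilon$ on the arc, and each switch changes $e$ by at most $C\varepsilon$.

Let $e_{\rm in}$ be the reserve at the start of the round. Choose $\theta$ so small that the gaps, and the sum of the absolute jumps, are at most $e_{\rm in}/10$. Friction then removes at most $2e_{\rm in}\int_t^{t'}b\le e_{\rm in}/5$. The reserve stays at least $0.7e_{\rm in}$, and (R3) holds throughout the round.

### B.4. The Reserve Balance

Sum (5) over the steps. The final switch loses at most $\frac L2\|o_{\rm last}\|^2+\beta(\psi-\hat\ell)(X(t'))$, and the first of these terms is cancelled by telescoping. Without a brake, the sum $\Sigma$ of all jumps is therefore at least $D$.

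With a brake, write $\hat t=t+a\hat s$, and let $\hat o$ be the offset at that time. Then
$$\Sigma\ge D+\beta\Big[(\psi-\hat\ell)(X(\hat t))-(\psi-\hat\ell)(X(t'))-\tfrac L2\|\hat o\|^2\Big]. \tag{18}$$

Since $1-\varrho_k^2\ge\eta$, we have $L\|q_k\|^2\le CD$, and hence $\|\sigma_k\|\le C\sqrt{LD}$. Turning on the brake changes the slope by at most $C\beta\sqrt{LA}$. Therefore
$$\sqrt L\,\|X(t+as)-Y(s)\|+\sqrt L\,\|o_k\|\le C(\sqrt D+\beta\sqrt A)\qquad(s\le s_j).$$
Insert this into (18), using (3) and (17):
$$\Sigma\ge D+\beta\Big[A-C\sqrt A(\sqrt D+\beta\sqrt A)-C(D+\beta^2A)\Big].$$
We have $\beta\le C\beta_0$ and $C\beta\sqrt{AD}\le D/4+C^2\beta^2A$. For small $\beta_0$, it follows that $\Sigma\ge(D+\beta A)/2\ge\beta_0\varepsilon/2$.

In summary, $\Sigma\ge0$ in every round, and $\Sigma\ge\min\{\zeta,\beta_0/2\}\varepsilon$ in productive rounds. With $c_4=\theta\min\{\zeta,\beta_0/2\}$,
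$$e(t')\ge e_{\rm in}\Big(1+c_4\mathbf 1_{\rm productive}-2\int_t^{t'}b\Big). \tag{19}$$
In particular, the next tolerance satisfies $\varepsilon'\ge0.8\varepsilon$.

### B.5. Restoring the Invariant

**Calm rounds.** All slopes used, including $\nabla\psi(X(t'))$, are within $C\sqrt{L\zeta\varepsilon}$ of $g$. Consider the triangle of the new forecast over the time interval of $\mathcal T_{13}$. Its vertices are within $C\sqrt{\zeta\varepsilon/L}$ of those of $\mathcal T_{13}$.

The last test was passed. For small $\zeta$, (3) therefore gives $\psi-m_{13}\le1.6\varepsilon\le2\varepsilon'$ on the new triangle. Its time interval has length $as_{13}/2>3a$, so it contains the next $\mathcal T_0$. This proves (I).

**Productive rounds.** Define the symmetric convex set
$$\mathcal N=\Big\{p_1a\dot X(t)-p_2a^2\nabla f(X(t))+y:\ \|p\|\le c,\ \|y\|\le\sqrt{\varepsilon/L}\Big\}.$$
Since $P(s_j)$ is an interior point, $X(t')+\mathcal N$ lies in a thickening of $\mathcal S$.

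For $y\in\mathcal N$, the gap of $\ell^{X(t')}$ at $X(t')+y$ is at most
$$\psi(X(t')+y)+\psi(X(t')-y)-2\psi(X(t'))\le C\varepsilon.$$
By convexity, it is at most $\varepsilon$ on $X(t')+c\mathcal N$.

By (15) and Section B.3, both $a\dot X(t')$ and $a^2\nabla f(X(t'))$ belong to $C\mathcal N$. The next $\mathcal T_0$ is therefore contained in $X(t')+C\kappa\mathcal N$. A small $\kappa$ gives (I).

### B.6. Counting Oracle Calls

From now on, constants may depend on all the choices above, and hence only on $r$ and $\eta$.

The quantity
$$\ell_t(X)+\tfrac\mu2\|X\|^2+e+\tfrac12\|\dot X\|^2$$
is continuous at switches and has derivative $-b(\|\dot X\|^2+e)\le0$. At $t_{\rm s}$ it is at most $f(x^+)+c_1E_0$. Together with (R3), this gives
$$f(X)+\tfrac12\big(e+\|\dot X\|^2\big)\le f(x^+)+c_1E_0. \tag{20}$$
We also have $f(x^+)-f(X(t))\le\sqrt{LE_0}\,t\sup_{[0,t]}\|\dot X\|$. It follows that $e(t)\le CE_0(1+Lt^2)$.

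Consider the rounds completed by time $t$, and let $N_{\rm p}$ be the number of productive ones. Taking logarithms in (19) yields
$$N_{\rm p}\le C\Big(1+\log(1+\sqrt L\,t)+\int_{t_{\rm s}}^t\lambda\Big).$$

For small $c_0$, the function $\bar a$ changes by at most one third during a round. The ratio $a/\bar a$ starts at $1$. A productive round reduces it by at most a constant factor, and a calm round either doubles it or restores it to $1$. Hence at most $CN_{\rm p}$ calm rounds begin with $a<\bar a$.

Each remaining calm round lasts more than $7\bar a$, so the integral of $1/\bar a$ over it is at least $5$. Their number is at most
$$\tfrac15\eta\sqrt L\,t+C\int_{t_{\rm s}}^t\lambda.$$
In particular, only finitely many rounds precede any $t<T$.

A round uses at most $39$ calls for its tests and one for its final switch. Its steps use at most its duration divided by $h$, plus two. The round in progress at time $t$ costs at most $C$. The total is therefore at most
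$$\frac th+\frac{42}5\eta\sqrt L\,t+C\Big(1+\log(1+\sqrt L\,t)+\int_{t_{\rm s}}^t\lambda\Big).$$
Here $1/h\le(1+\eta)\sqrt{L/2}$, and
$$\int_{t_{\rm s}}^t\lambda\le C+2\Lambda t+\log(1+\sqrt L\,t)+\log\frac T{T-t}.$$
Finally, $C\log(1+\sqrt L\,t)\le\eta\sqrt{L/2}\,t+C'$. This proves (6). □

**Convergence to the ODE.** Fix $f$ and a compact time interval, and let the input $L$ tend to infinity. By (20), $e$, $\dot X$ and $\nabla f(X)$ remain bounded. By Section B.3, all queries in a round are then within $O(L^{-1/2})$ of the current position. Hence $\mu X+\nabla\ell_t=\nabla f(X)+O(L^{-1/2})$. Since $x^+\to x_0$, Grönwall's inequality gives convergence to the solution of (1).
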